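\documentclass{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\AR}{\mathit{AR}}
\newcommand{\PR}{\mathit{PR}}

\begin{document}
\title{Response Prediction for Markets of Low-Regret Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertising platform that changes its auction needs to know how the advertisers will respond. It is known that the response of one low-regret agent to given costs can be predicted without seeing her rewards. In an auction, however, each advertiser's costs are set by the responses of the others. We study the prediction of this joint response. In each of $T$ steps a new mechanism is announced, we predict a distribution of joint actions, and we then see one sample of the actual play. A prediction is charged the agents' total incentive to deviate from it under their true, hidden valuations. For every class of valuations, we determine the optimal regret of this problem up to a constant factor, for three or more agents with a fixed number of actions each. Per agent, it is at most $O(\sqrt{\log\log T})$ times the optimal regret of a single buyer who learns her valuation from noisy rewards, and this factor is attained. We also show that, unlike the problem for one agent, the problem for two agents is computationally hard under the learning with errors assumption.
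\end{abstract}

\section{Introduction}

Advertising platforms revise their auctions often, and they must judge each revision before it is launched. Replaying old bids under the new rules is not enough, because the advertisers will change their bids. The platform has to predict these changes from past behavior alone, since it does not see what an ad earns for the advertiser.

Alaei, Badanidiyuru, Mahdian and Yazdanbod~\cite{ABMY} gave a model for this task. One agent repeatedly chooses among $k$ arms with fixed hidden values and changing public costs. They showed that if her regret is at most $f(T)$, an observer can predict her response with regret $O(k^4(f(T)+1)\log T)$. They asked what can be done in more complicated settings.

Three features separate that model from an auction. First, the costs are not given. A higher reserve price makes one advertiser change her bid, this changes the costs of her competitors, and they respond in turn. The object to predict is an equilibrium of the new mechanism. Second, an advertiser acts before she sees the other bids, so she can only respond to their distribution. The platform sees a sample from this distribution, and the sample may be far from an equilibrium even if everybody behaves optimally. Third, values depend on the query, the user and the format of the ad, so a valuation need not be a short vector.

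This paper treats all three features together. There are $n$ agents with $k$ arms each, the mechanism may change arbitrarily in every step, and each valuation comes from an arbitrary known class. As in~\cite{ABMY}, we make no assumption about the agents' algorithms, and we evaluate a prediction by its regret under the true valuations. The regret of each predicted action is now measured against the \emph{predicted} actions of the other agents. A prediction with no regret is therefore a correlated (or coarse correlated) equilibrium of the true game.

Our main result is an algorithm whose regret exceeds that of the agents by $O(n\Lambda\sqrt{\log k})$, where $\Lambda$ is a quantity defined by the sequential fat-shattering dimension of the class. For every class and every $n\ge3$, no algorithm does better than $\Omega(n\Lambda)$, even if the agents play exact Nash equilibria. For advertisers described by a value per click, for example, $\Lambda=\Theta(\sqrt{T\log T})$.

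We then compare the observer with the agents. Suppose that each agent has regret at most $f(T)$, and that $f(T)$ is a bound which some algorithm learning from noisy rewards can guarantee on the whole class. Then our regret per agent is
\[
O\bigl(f(T)\sqrt{\log k\,\log\log T}\bigr).
\]
Thus the guarantee of~\cite{ABMY} is an instance of a general fact: if the advertisers can learn their values, the platform can predict the market at nearly the same rate. The factor $\sqrt{\log\log T}$ cannot be improved.

These bounds concern information, and our algorithm is not efficient. We show that this is unavoidable in general, already for two agents with valuations of the kind considered in~\cite{ABMY}.

\section{Related Work}

Our starting point is~\cite{ABMY}, which follows the proposal of Nekipelov, Syrgkanis and Tardos~\cite{NST} to base inference in auctions on low regret. Its problem is a case of online inverse linear optimization~\cite{BPS,GGK}, where regret bounds independent of $T$ are now known~\cite{Dew,Cai,Sak1,Gup}. In particular, Sakaue~\cite{Sak2} efficiently obtains excess regret $O(\sqrt m+m^{1/4}\sqrt{f(T)})$ for values in the $m$-dimensional unit ball, and Dewasurendra~\cite{Dew} treats general reward classes by hedging at several scales. In these papers the observed action is itself a good answer, up to the agent's regret. This fails for a sample from a mixed equilibrium. For one agent with linear values their bounds are better than ours. Our lower bounds show that neither their rates nor their running times extend to markets.

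The closest work with several agents is by Waugh, Ziebart and Bagnell~\cite{WZB}. They ask that predicted play have no more regret than observed play for all linear utilities, and they consider transfer to a new game. Our criterion is an online version of theirs. Other papers recover utilities from observed equilibria~\cite{KS,FPP}, imitate play in a fixed game~\cite{TSFW}, or learn from the agents' reactions to recommendations~\cite{ABWB}. We know of no earlier minimax bounds for passive prediction over an arbitrary sequence of games.

Several of our tools are borrowed. The dimension is due to Rakhlin, Sridharan and Tewari~\cite{RST}. Experts that guess where a mistake-bounded learner errs come from~\cite{Lit,BPSS,RST}. Removing logarithms by subsampling and chaining is an idea of Alon et al.~\cite{Alon}; see also~\cite{BDR,AB}. The new difficulty here is that a best response is discontinuous in the valuation, so two accurate estimates can prescribe different deviations in every step. Our choice of prediction is a form of defensive forecasting~\cite{VTS,FH}, and our weight update is from~\cite{CMS}. Jia, Polyanskiy and Rakhlin~\cite{JPR} use shattering with upper bounds on the margins to prove lower bounds for every class, up to logarithmic factors. Lemma~\ref{lem:trees} is in the same spirit. The hardness proof adapts the encoding of decryption used by Klivans and Sherstov~\cite{KSh}.

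\section{Model}

There is an arbitrary set of \emph{items}, such as ad slots on particular queries. A \emph{valuation} $v$ gives each item a value in $[0,1]$. A \emph{lottery} $x$ gives nonnegative weights of total at most one to finitely many items, and $v(x)$ is the weighted sum of their values. Agent $i\in[n]$ has a fixed valuation $v_i$ in a class $\V_i$. We know the classes and the horizon $T$, but not the valuations.

Each agent has $k\ge2$ arms. (An agent with fewer arms is given duplicates.) A \emph{mechanism} assigns to every profile $s\in[k]^n$ and agent $i$ a lottery $x_i(s)$ and a cost $c_i(s)\in[-2,2]$. Her utility is $u_i(s)=v_i(x_i(s))-c_i(s)$. Fix a family $\Phi$ of maps $[k]\to[k]$ that contains the identity and the constant maps. For a distribution $q$ over profiles, define
\[
g_i(\phi,s)=u_i(\phi(s_i),s_{-i})-u_i(s),\qquad
\reg_i(q)=\max_{\phi\in\Phi}\E_{s\sim q}\,g_i(\phi,s),
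\]
and let $\reg(q)=\sum_i\reg_i(q)$. Note that $|g_i|\le5$ and $\reg_i\ge0$. The condition $\reg(q)=0$ defines a coarse correlated equilibrium for the smallest $\Phi$, and a correlated equilibrium for the largest. All our results hold for every $\Phi$.

In step $t$ a mechanism is announced, and we predict a distribution $p_t$ over profiles. The agents then play according to a distribution $\mu_t$, and we observe only a sample $a_t\sim\mu_t$. The mechanism and $\mu_t$ may depend on the valuations and on everything that happened earlier, including our predictions. Writing $\reg^t$ for regret in the mechanism of step $t$, the regrets of the agents and of the predictions are
\[
\AR=\E\sum_{t\le T}\reg^t(\mu_t),\qquad \PR=\E\sum_{t\le T}\reg^t(p_t).
\]
The model of~\cite{ABMY}, with bounded costs, is the case where $n=1$, each arm always yields its own item, and $\V_1=[0,1]^k$. A step can also be a day of repeated auctions, with $\mu_t$ the empirical distribution of the bids. For the smallest $\Phi$, $\reg_i^t(\mu_t)$ is then the positive part of agent $i$'s average external regret on that day.

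\paragraph{The complexity of a class.}
A \emph{test} is a lottery $x$ with two sets $I^+,I^-$ of real numbers. Consider a complete binary tree of depth $N$ with a test at each internal node. A set $V$ of valuations \emph{shatters} the tree if every path $\sigma\in\{\pm1\}^N$ has a \emph{witness} $v\in V$ such that, for all $j$, the $j$th test on the path has $v(x)\in I^{\sigma_j}$. An \emph{ordinary test of scale $\eps$} has $I^\pm=\{y:\pm(y-c)\ge\eps\}$ for some threshold $c$. Let $d(V,\eps)$ be the largest depth of a tree of such tests shattered by $V$, with $d(\emptyset,\eps)=-1$. This is the sequential fat-shattering dimension over lotteries. Define
\[
\eps^*=\inf\{\eps>0: d(\V,\eps)\le\eps^2T\},\qquad \Lambda(\V,T)=\eps^*T.
\]
To exclude trivial cases, we assume that $T\ge16$ and that each class has two valuations that differ by at least $2/\sqrt T$ on some item. Then $T^{-1/2}\le\eps^*\le1/2$.

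Witnesses of different paths differ by at least $2\eps$ on some item, so $2^{d(\V,\eps)}$ is at most a packing number of $\V$. For $\V=[0,1]^m$, this bound and binary search on each item give $d=\Theta(m\log(1/\eps))$ for $\eps\le1/2$. Hence $\Lambda=\Theta(\sqrt{mT\log(T/m)})$ for $T\ge2m$. For $1$-Lipschitz functions of a feature vector in $[0,1]^m$, with $m$ fixed, $d=\Theta(\eps^{-m})$ and $\Lambda=\Theta(T^{(m+1)/(m+2)})$.

\paragraph{Learning from rewards.}
We compare prediction with the following problem. A single buyer does not know her valuation $v\in\V$. In each step she is offered a lottery $x_t$ at a cost $c_t\in[0,1]$, and she accepts or declines. In either case she then sees an independent reward in $[-2,2]$ with mean $v(x_t)$. The offers and the reward distributions are arbitrary and fixed in advance. Let $R(\V,T)$ be her minimax expected regret against accepting exactly when $v(x_t)\ge c_t$. Bandit feedback, more arms and adaptive offers only make this problem harder. So any worst-case regret bound for an agent who learns $\V$ from such rewards is at least $R(\V,T)$.

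\medskip
The main result is that, with a common class, $n\ge3$ and $k$ fixed, the minimax value of $\PR-\AR$ is $\Theta(n\Lambda)$, and that $\Omega(R)\le\Lambda\le O(R\sqrt{\log\log T})$. From here on, all hidden constants are absolute.

\section{Prediction Algorithm}

The algorithm keeps a pool of experts for each agent. An expert estimates the agent's valuation and uses the estimate to find her best deviation from a proposed prediction. It gains weight if this deviation is more profitable against the prediction than against the actual play. We predict so that the experts cannot gain weight on average.

One pool of accurate experts would lose a logarithmic factor. We therefore use levels of experts that err less and less often. A level keeps the estimate of the previous level \emph{exactly}, unless it disagrees by a wide margin. Consecutive levels then choose the same deviation in most steps, even near ties.

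Fix an agent $i$; we mostly omit her index. Let $\eps=2\eps^*$ and $\delta=\eps\sqrt{\log_2k}$, so that $d(\V,\eps)\le\eps^2T$. If $\delta>1$, she gets no experts. Otherwise let $J=\lceil\log_2(1/\delta)\rceil$, and for the levels $j=0,\dots,J$ put
\[
\rho_j=2^{j-1}\eps^2,\qquad \gamma_j=2^{-j-1},\qquad \eta_j=2^{j/2}\delta/60 .
\]
Since $2^J<2/\delta$, we have $\rho_j\le1$ and $\eta_j\le1/40$.

\paragraph{Estimates.}
For nonempty $V\subseteq\V$ and a lottery $x$, define
\begin{align*}
h_V(x)&=\sup\bigl\{y\in[0,1]: d(\{v\in V:v(x)\ge y\},\eps)=d(V,\eps)\bigr\},\\
V^\pm(x)&=\{v\in V:\pm(v(x)-h_V(x))>3\eps\}.
\end{align*}
We set $h_\emptyset=0$ and $\emptyset^\pm(x)=\emptyset$.

\paragraph{Scores and probes.}
For a distribution $q$ and arms $\alpha,\beta$, let $x_{\alpha\beta}(q)=\E_{s\sim q}[x_i(\beta,s_{-i})\mid s_i=\alpha]$, or the zero lottery if $q(s_i=\alpha)=0$. Let $w$ be any function from lotteries to $[0,1]$, not necessarily linear. Let $\phi^w(q)\in\Phi$ maximize
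\begin{equation}\label{eq:U}
\sum_\alpha q(s_i=\alpha)\,w\bigl(x_{\alpha\phi(\alpha)}(q)\bigr)-\E_{s\sim q}\,c_i(\phi(s_i),s_{-i}),
\end{equation}
with ties broken in a fixed order. For $w=v_i$, this expression is the expected utility of the deviation $\phi$. The \emph{score} $S^w(q,s)\in[-5,5]$ is $g_i(\phi^w(q),s)$, computed with $w$ in place of $v_i$.

In step $t$ the algorithm draws an auxiliary distribution $q_t$ and a profile $b_t\sim q_t$. The \emph{probes} of the step are the $K=k^2+2k$ lotteries
\[
x_{\alpha\beta}(q_t),\qquad x_i(\beta,a_{t,-i}),\qquad x_i(\beta,b_{t,-i})\qquad(\alpha,\beta\in[k]).
\]
The scores $S^w(q_t,a_t)$ and $S^w(q_t,b_t)$ depend on $w$ only through its values on the probes.

\paragraph{Experts.}
A \emph{guesser} of level $j$ is a string $z\in\{0,\dots,2K\}^T$, in which a nonzero symbol names a probe and a sign. It keeps a set $V$, initially $\V$. At the end of step $t$, the algorithm tosses one coin for the level, with heads probability $\rho_j$. If the coin is heads and $z_t$ names $(x,\pm)$, the guesser replaces $V$ by $V^\pm(x)$. Otherwise $V$ is unchanged. Under the \emph{prior}, the symbols are independent, and each nonzero symbol has probability $\gamma_j/(2K)$.

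An \emph{expert} $e$ of level $j$ consists of one guesser of each level $0,\dots,j$. Its prior is the product of theirs. Let $h^0,\dots,h^j$ be the functions $h_V$ of these guessers at the start of step $t$. Put $w^0=h^0$ and
\begin{equation}\label{eq:sticky}
w^l(x)=\begin{cases}w^{l-1}(x)&\text{if }|w^{l-1}(x)-h^l(x)|\le6l\eps,\\ h^l(x)&\text{otherwise.}\end{cases}
\end{equation}
Finally, let $\psi_{e,t}=S^{w^j}-S^{w^{j-1}}$, where the second term is omitted for $j=0$. Thus $|\psi_{e,t}|\le10$.

\begin{algorithm}[h]
\SetAlgoNoLine
Set the weight $W_e$ of every expert to its prior\;
\For{$t=1,\dots,T$}{
Receive the mechanism\;
$H_t\gets\sum_{i,j}\bigl(\sum_eW_e\psi_{e,t}\big/\sum_eW_e\bigr)$, with $e$ ranging over level $j$ of agent $i$\;
Find $q^1,\dots,q^L$ for $H_t$ as in Lemma~\ref{lem:forecast}\;
Predict $p_t=\frac1L\sum_lq^l$ and observe $a_t$\;
With fresh randomness, draw $q_t$ uniformly from $q^1,\dots,q^L$ and draw $b_t\sim q_t$\;
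For every expert $e$, let $D_{e,t}=\psi_{e,t}(q_t,b_t)-\psi_{e,t}(q_t,a_t)$ and multiply $W_e$ by $1+\eta_jD_{e,t}$, using the $\eta_j$ of its agent and level\;
Toss the coins and update the guessers\;
}
\caption{Market prediction}\label{alg}
\end{algorithm}

\subsection{Regret Analysis}

We need two short lemmas. The first shows that the algorithm is well defined. The second limits the number of corrections a guesser needs.

\begin{lemma}\label{lem:forecast}
For every bounded function $H(q,s)$ there are distributions $q^1,\dots,q^L$ such that, for every profile $a$,
\[
\frac1L\sum_{l}\bigl(\E_{b\sim q^l}H(q^l,b)-H(q^l,a)\bigr)\le\frac1T .
\]
\end{lemma}
\begin{proof}
Run the Hedge algorithm~\cite{FS} on the set of profiles. When it plays $q^l$, give it the loss vector $H(q^l,\cdot)$. The left side is its average regret against $a$, which is $O(\sup|H|\sqrt{n\log k/L})$ on every loss sequence. Take $L$ large.
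\end{proof}

\begin{lemma}\label{lem:soa}
For nonempty $V\subseteq\V$ and every $x$, we have $d(V^\pm(x),\eps)<d(V,\eps)$.
\end{lemma}
\begin{proof}
For $V^+(x)$ this follows from the definition of $h_V(x)$. The same definition shows that $\{v\in V:v(x)\ge h_V(x)-\eps\}$ has dimension $d(V,\eps)$. If $V^-(x)$ had that dimension too, we could join their trees under the test with lottery $x$ and threshold $h_V(x)-2\eps$. Then $V$ would shatter a deeper tree.
\end{proof}

\begin{theorem}\label{thm:upper}
For all classes, all sequences of mechanisms and all behaviors of the agents, Algorithm~\ref{alg} satisfies
\[
\PR\le\AR+O\bigl(\sqrt{\log k}\bigr)\sum_{i=1}^n\Lambda(\V_i,T).
\]
\end{theorem}
\begin{proof}
We show that $\PR-\AR=O(\sum_i\delta_iT)$. An agent with $\delta>1$ contributes at most $5T\le5\delta T$. Fix any other agent.

Call an estimate \emph{accurate} at $x$ if it is within $3\eps$ of $v_i(x)$. Call a guesser \emph{faithful} if, whenever its coin is heads, its symbol names the first probe $x$ at which its $h_V$ is inaccurate, together with the sign of $v_i(x)-h_V(x)$, and is $0$ when there is no such probe. By induction, all faithful guessers of a level hold the same set at the start of step $t$. This set contains $v_i$ and is determined by $v_i$ and the earlier steps. An expert is faithful if all its guessers are.

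Write $h_t^j$, $w_t^j$ and $D_t^j$ for the quantities shared by the faithful experts. Let $B_t^j$ be the indicator that $h_t^j$ is inaccurate at some probe of step $t$. By Lemma~\ref{lem:soa}, at most $\eps^2T$ steps have both $B_t^j=1$ and heads at level $j$. The coin is tossed after $B_t^j$ is determined, so
\begin{equation}\label{eq:B}
\E\sum_tB_t^j\le\eps^2T/\rho_j=2^{1-j}T .
\end{equation}
Let $\Delta_t$ be the largest value of $|w_t^J(x)-v_i(x)|$ over the probes of step $t$.

\begin{claim}\label{cl:chain}
$\E\sum_t\Delta_t\le65\,\delta T$, and $\E\sum_t(D_t^j)^2\le2400\cdot2^{-j}T$ for every $j$.
\end{claim}
\begin{proof}
If $h_t^l$ is accurate at $x$, then \eqref{eq:sticky} gives $|w_t^l(x)-v_i(x)|\le(6l+3)\eps$. Hence, if $h_t^{l-1}$ and $h_t^l$ are both accurate at $x$, then $|w_t^{l-1}(x)-h_t^l(x)|\le(6l-3)\eps+3\eps$, and so $w_t^l(x)=w_t^{l-1}(x)$.

For $j\ge1$ it follows that $D_t^j=0$ unless $B_t^{j-1}+B_t^j\ge1$. Since $|D_t^j|\le20$, the second bound follows from~\eqref{eq:B}. For $j=0$ it is immediate.

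For the first bound, suppose $B_t^J=0$, and take the least $l$ with $B_t^l=\dots=B_t^J=0$. Then $w_t^J=w_t^l$ on the probes, so $\Delta_t\le(6l+3)\eps$. Moreover, either $l=0$ or $B_t^{l-1}=1$. Therefore, in all cases,
\[
\Delta_t\le3\eps+\sum_{j<J}(6j+9)\eps B_t^j+B_t^J .
\]
By~\eqref{eq:B}, the expected sum is at most $3\eps T+60\eps T+2\delta T$.
\end{proof}

\begin{claim}\label{cl:prior}
The total prior $P_j$ of the faithful experts of level $j$ satisfies $\E\ln(1/P_j)=O((j+1)^2\delta^2T)$.
\end{claim}
\begin{proof}
Let $N_l$ be the number of heads at level $l$. Faithfulness prescribes $N_l$ symbols, at most $\eps^2T$ of them nonzero, and leaves the others free. So the faithful guessers of level $l$ have total prior at least $(\gamma_l/2K)^{\eps^2T}(1-\gamma_l)^{N_l}$. Using $\E N_l=\rho_lT$ and $-\ln(1-\gamma_l)\le2\gamma_l$, we get
\[
\E\ln(1/P_j)\le\sum_{l\le j}\eps^2T\bigl(\ln(2K/\gamma_l)+\tfrac12\bigr)=O\bigl((j+1)^2\eps^2T\log k\bigr).\qedhere
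\]
\end{proof}

Now consider all agents that have experts, and the potential $\Psi=\sum_{i,j}\eta_j^{-1}\ln\sum_eW_e$. It starts at zero. Since $\ln(1+y)\le y$, it increases in step $t$ by at most $H_t(q_t,b_t)-H_t(q_t,a_t)$. By Lemma~\ref{lem:forecast}, this has expectation at most $1/T$ given the past and $a_t$. So the final potential has expectation at most $1$.

On the other hand, the faithful experts of a level have final total weight $P_j\prod_t(1+\eta_jD_t^j)$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. The two claims give
\begin{align}
\E\sum_{i,j,t}D_t^j&\le1+\sum_{i,j}\Bigl(\eta_j\,\E\sum_t(D_t^j)^2+\frac{\E\ln(1/P_j)}{\eta_j}\Bigr)\notag\\
&\le1+\sum_{i}\sum_{j\ge0}O\bigl((j+1)^22^{-j/2}\delta_iT\bigr)=O\Bigl(\sum_i\delta_iT\Bigr).\label{eq:hedge}
\end{align}

It remains to relate this sum to regret. For agent $i$, let $\phi_t=\phi^{w_t^J}(q_t)$. Replacing $w_t^J$ by $v_i$ changes~\eqref{eq:U} at $q_t$ by at most $\Delta_t$, for every $\phi$. Hence
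\[
\reg_i^t(q_t)\le\E_{s\sim q_t}\,g_i(\phi_t,s)+2\Delta_t .
\]
Condition on the valuations, the earlier steps, the current mechanism, $\mu_t$ and $q_t$. Then $\phi_t$ is fixed and $b_t\sim q_t$. Also $a_t\sim\mu_t$, because $q_t$ is drawn independently from a list chosen before $a_t$. Therefore
\[
\E\bigl[\reg_i^t(q_t)-\reg_i^t(\mu_t)\bigr]\le\E\bigl[g_i(\phi_t,b_t)-g_i(\phi_t,a_t)+2\Delta_t\bigr]\le\E\Bigl[\sum_jD_t^j+6\Delta_t\Bigr].
\]
For the last step, $\sum_jD_t^j$ telescopes to $S^{w_t^J}(q_t,b_t)-S^{w_t^J}(q_t,a_t)$, and each of these scores is within $2\Delta_t$ of the corresponding true gain. Finally, $\reg_i^t$ is convex, so $\E\,\reg_i^t(p_t)\le\E\,\reg_i^t(q_t)$. Summing over $i$ and $t$, and applying~\eqref{eq:hedge} and Claim~\ref{cl:chain}, completes the proof.
\end{proof}

\subsection{Bounding the number of wrong revenue predictions}

A mechanism can have several equilibria with different revenues, and nothing in the model says which one the agents choose. Theorem~\ref{thm:upper} shows that this is the only lasting source of error. Fix $\lambda>0$. Let $\omega_t$ be the largest difference in expected revenue between two distributions with $\reg^t\le\lambda$. Call prediction $t$ \emph{wrong} if the expected revenues under $p_t$ and $\mu_t$ differ by more than $\omega_t$.

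\begin{corollary}
The expected number of wrong predictions of Algorithm~\ref{alg} is at most $\bigl(2\AR+O(\sqrt{\log k})\sum_i\Lambda(\V_i,T)\bigr)/\lambda$.
\end{corollary}
\begin{proof}
A wrong prediction requires $\reg^t(p_t)+\reg^t(\mu_t)>\lambda$. So the expected number is at most $(\PR+\AR)/\lambda$.
\end{proof}

The same bound holds for welfare or any other function of the profile, with the same predictions.

\section{Lower bounds}

We show that Theorem~\ref{thm:upper} is tight for every class, compare it with learning from rewards, and then turn to computation.

A witness for an ordinary test may lie far from the threshold, and then a few observations can reveal it. We therefore use two more restrictive tests of scale $\eps$.
\begin{itemize}
\item A \emph{one-sided} test has a threshold $c$ and a sign $o$, with $I^+=\{y:o(y-c)\in[\eps,2\eps]\}$ and $I^-=\{y:o(y-c)\le-2\eps\}$.
\item A \emph{two-sided} test has a threshold $c$, with $I^\pm=\{y:\pm(y-c)\in[\eps,5\eps]\}$.
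\end{itemize}
Let $d_1(V,\eps)$ and $d_2(V,\eps)$ be the corresponding dimensions. A test of scale larger than $\eps$ becomes an equivalent test of scale $\eps$ when its lottery and threshold are scaled down. In particular, $d_1$ and $d_2$ are nonincreasing in $\eps$. In a shattered tree all thresholds lie in $[0,1]$.

\begin{lemma}\label{lem:trees}
For $\eps\le1/10$,
\[
d(\V,5\eps)=O\bigl(d_1(\V,\eps)\bigr)\quad\text{and}\quad d(\V,5\eps)=O\bigl(d_2(\V,\eps)\log\log(1/\eps)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\hat d$ be $d_1(\cdot,\eps)$ or $d_2(\cdot,\eps)$, and assume that $\hat d(\V)$ is finite. Fix a nonempty $V\subseteq\V$ and a lottery $x$. Call a set $I$ of reals \emph{full} if $\hat d(\{v\in V:v(x)\in I\})=\hat d(V)$. Supersets of full sets are full. The two sets of a test of the relevant type and of scale at least $\eps$ cannot both be full, since $V$ would then shatter a deeper tree.

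\begin{claim}\label{cl:cover}
The interval $[0,1]$ is covered by one interval of length less than $10\eps$ and at most $M$ sets that are not full. Here $M=12$ for $d_1$, and $M=O(\log(1/\eps))$ for $d_2$.
\end{claim}
\begin{proof}
For $d_1$, let $y_1$ be the least multiple of $\eps$ with $(-\infty,y_1]$ full, and let $y_2$ be the greatest with $[y_2,\infty)$ full. The half-lines $(-\infty,y_1-\eps]$ and $[y_2+\eps,\infty)$ are not full. If $y_2-y_1<8\eps$, we are done. Otherwise cut $[y_1-\eps,y_2+\eps]$ into ten intervals of equal length $\lambda\ge\eps$. If $[y,y+\lambda]$ is one of the left five, then $y+4\lambda\le y_2$, so $[y+4\lambda,\infty)$ is full. These two sets form a one-sided test of scale $\lambda$, with $c=y+2\lambda$ and $o=-1$. Thus $[y,y+\lambda]$ is not full. The right five intervals are symmetric.

For $d_2$, choose a full interval $[y-h,y+h]$ with $h\in\{2\eps,4\eps,8\eps,\dots\}$ as small as possible. For $l\ge1$, put $\lambda=2^lh/4\ge\eps$. The sets $[y+4\lambda,y+8\lambda]$ and $[y-2\lambda,y+2\lambda]$ form a two-sided test of scale $\lambda$, and the second is full. So $[y+2^lh,y+2^{l+1}h]$ is not full, and by symmetry neither is its reflection about $y$. Since a full interval meets $[0,1]$, $O(\log(1/\eps))$ of these sets cover the part of $[0,1]$ outside $[y-2h,y+2h]$. If $h=2\eps$, this last interval has length $8\eps$. Otherwise it is a union of four intervals of radius $h/2$, none of which is full.
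\end{proof}

Fix such a cover for every pair $(V,x)$. Take a shattered tree of ordinary tests of scale $5\eps$ and depth $N$. We encode each path $\sigma$, with witness $v$, by walking along it, starting with $V=\V$. If $v(x)$ lies in the short interval at the current node, write $0$. Otherwise write the next sign of $\sigma$ and the index of a non-full set $I$ containing $v(x)$, and restrict $V$ to the valuations whose value at $x$ is in $I$.

The set $V$ always contains $v$, so at most $\hat d(\V)$ symbols are nonzero. The path can be decoded node by node, because a short interval meets at most one of the two sets of the test. Hence
\[
2^N\le\sum_{j\le\hat d(\V)}\binom Nj(2M)^j\le(4M)^{\hat d(\V)}\sum_j\binom Nj2^{-j}=(4M)^{\hat d(\V)}(3/2)^N,
\]
which gives $N=O(\hat d(\V)\log(4M))$.
\end{proof}

The next two theorems use the same schedule. Suppose that $\eps\le1/10$ and that a tree has depth at least $200\eps^2T$. Put $\ell=\min\{T,\lfloor1/(100\eps^2)\rfloor\}$ and $N=\lfloor T/\ell\rfloor$. Then $N$ is at most the depth of the tree, and $N\ell\ge T/2$. We draw a uniform path $\sigma\in\{\pm1\}^N$ and spend a \emph{phase} of $\ell$ steps at each of its nodes. In the remaining steps nothing is allocated or charged.

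\begin{lemma}\label{lem:guess}
Suppose that each step of each phase yields an observation, and that these are independent given $\sigma$. Suppose that, given $\sigma$, each observation of phase $j$ has Kullback--Leibler divergence at most $9\eps^2$ from a distribution determined by $\sigma_{<j}$. In each step of phase $j$, let $\sigma_j$ be guessed from $\sigma_{<j}$, the observations so far, and independent randomness. Then the expected number of wrong guesses is at least $T/8$.
\end{lemma}
\begin{proof}
Let $Y_j$ be the observations of phase $j$, and let $\tau_j=\E[\sigma_j\mid\sigma_{<j},Y_{\le j}]$. The chain rule for mutual information gives
\[
N\ln2=\sum_j\mathrm I(\sigma;Y_j\mid\sigma_{<j},Y_{<j})+\sum_j\mathrm H(\sigma_j\mid\sigma_{<j},Y_{\le j}).
\]
Mutual information is at most the expected divergence from any reference distribution, so each term of the first sum is at most $9\eps^2\ell\le0.09$. By Pinsker's inequality, each term of the second is at most $\ln2-\E\tau_j^2/2$. Thus the average of $\E\tau_j^2$ is at most $0.18$, and the average of $\E|\tau_j|$ is at most $1/2$. A guess in phase $j$ is wrong with probability at least $(1-\E|\tau_j|)/2$. The total is at least $N\ell/4\ge T/8$.
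\end{proof}

\subsection{A matching bound for every class}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $k\ge2$, and let all agents have class $\V$. For every prediction algorithm there is an instance in which the agents play a Nash equilibrium in every step, so that $\AR=0$, and $\PR=\Omega(n\Lambda(\V,T))$.
\end{theorem}
\begin{proof}
By the definition of $\eps^*$ we have $d(\V,\eps^*/2)>(\eps^*)^2T/4$. Lemma~\ref{lem:trees} gives $d_1(\V,\eps^*/10)=\Omega((\eps^*)^2T)$. So if $\eps$ is a small enough constant multiple of $\eps^*$, then $\V$ shatters a tree of one-sided tests of scale $\eps$ and depth at least $200\eps^2T$.

First let $n=3$. Give agent 1 a witness of $\sigma$ and agent 2 a witness of $-\sigma$. In phase $j$, for $i=1,2$, let $r_i=o(v_i(x)-c)$, where $(x,c,o)$ is the $j$th test on the path of agent $i$. These two tests depend only on $\sigma_{<j}$. If $\sigma_j=1$, then $r_1\in[\eps,2\eps]$ and $r_2\le-2\eps$. If $\sigma_j=-1$, the roles are exchanged.

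Agents 1 and 2 choose $y_1,y_2\in\{0,1\}$, and agent 3 chooses $\xi\in\{\pm1\}$. Up to terms that do not depend on the profile, the utilities are
\[
u_1=y_1(r_1-\xi),\qquad u_2=y_2(r_2+\xi),\qquad u_3=(y_1-y_2)\xi .
\]
To implement them, let agent $i\in\{1,2\}$ buy her lottery $x$ at cost $c$ when $y_i=1$ if $o=1$, and when $y_i=0$ if $o=-1$. In addition, agent 1 pays $y_1\xi$ and agent 2 pays $-y_2\xi$ to agent 3.

The agents play $y_1=y_2=0$ and draw $\xi$ with mean $2\eps\sigma_j$, independently in each step. This is a Nash equilibrium, because $r_1\le2\eps\sigma_j\le-r_2$ and agent 3 is indifferent. The observation has divergence at most $4\eps^2$ from a fair coin.

Let $\bar y_1,\bar y_2,\bar\xi$ be the means under a prediction $p$. Comparing each agent with her best fixed arm, and using $u_1+u_2+u_3=y_1r_1+y_2r_2$, we obtain
\[
\reg(p)\ge(r_1-\bar\xi)_++(r_2+\bar\xi)_++|\bar y_1-\bar y_2|-\bar y_1r_1-\bar y_2r_2 .
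\]
Here $\bar y_1r_1+\bar y_2r_2\le2\eps|\bar y_1-\bar y_2|$, so $\reg(p)\ge(\eps-\sigma_j\bar\xi)_+$. Use the sign of $\bar\xi$ as a guess of $\sigma_j$. Every wrong guess costs at least $\eps$, and Lemma~\ref{lem:guess} gives $\PR\ge\eps T/8$ on average over $\sigma$.

For general $n$, run $\lfloor n/3\rfloor$ independent copies on disjoint triples of agents. For each copy, the others are independent randomness in Lemma~\ref{lem:guess}, so the bounds add. Some choice of paths attains the average.
\end{proof}

\subsection{The price of not seeing rewards}

\begin{theorem}\label{thm:compare}
For every class, $R=O(\Lambda)$ and $\Lambda=O(R\sqrt{\log\log T})$. For a single item with value in $\{0\}\cup\{1,\frac12,\frac14,\dots\}$, we have $R=O(\sqrt T)$ and $\Lambda=\Omega(\sqrt{T\log\log T})$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives the bound stated in the introduction: if every agent has regret at most $f(T)$, where $f(T)\ge\max_iR(\V_i,T)$, then $\PR=O(nf(T)\sqrt{\log k\log\log T})$. By Theorem~\ref{thm:lower}, the factor $\sqrt{\log\log T}$ is necessary.

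\begin{proof}
\emph{From a predictor to a buyer.} Given an offered lottery $x$, the buyer simulates the following mechanism. Agent 1 has valuation $v$ and chooses $y\in\{-1,0,1\}$. Agent 2 chooses $\xi\in\{\pm2\}$. Agent 1 receives $(1+y)x/2$ and pays $y\xi/2$ to agent 2. Playing $y=0$ and drawing $\xi$ with mean $v(x)$ is a Nash equilibrium. The buyer can sample it by rounding her reward to $\pm2$ without bias. Comparison with fixed arms shows that a prediction $p$ with means $\bar y,\bar\xi$ has
\[
\reg(p)\ge|v(x)-\bar\xi|/2+|\bar y|-\bar y\,v(x)/2\ge|v(x)-\bar\xi|/2 .
\]
The buyer accepts when $\bar\xi$ is at least the cost, and loses at most $|v(x)-\bar\xi|$. Her regret is thus at most $2\PR$, which is $O(\Lambda)$ by Theorem~\ref{thm:upper}. This also shows that, for two agents with three arms, every predictor has worst-case regret at least $R/2$ on instances with $\AR=0$.

\emph{A lower bound for the buyer.} Since $\eps^*\ge T^{-1/2}$, Lemma~\ref{lem:trees} gives $d_2(\V,\eps^*/10)=\Omega((\eps^*)^2T/\log\log T)$. Let $\eps$ be a small enough constant multiple of $\eps^*/\sqrt{\log\log T}$. Then $\V$ shatters a tree of two-sided tests of scale $\eps$ and depth at least $200\eps^2T$. Let $v$ be a witness of $\sigma$. In phase $j$, offer the lottery $x$ of the $j$th test at its threshold $c$, with rewards in $\{\pm2\}$. A reward equals $2$ with probability $\frac12+\frac{v(x)}4$. Bounding divergence by the $\chi^2$ distance, its divergence from the reward with mean $c$ is at most $(5\eps/4)^2/(3/16)\le9\eps^2$. The buyer's decision is a guess of $\sigma_j$, and a wrong guess costs at least $\eps$. Lemma~\ref{lem:guess} gives $R\ge\eps T/8$.

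\emph{The example.} The class has $\lfloor\log_2(1/\eps)\rfloor$ values at pairwise distance at least $2\eps$. Binary search among them gives $d(\V,\eps)\ge\log_2\log_2(1/\eps)-O(1)$, and so $\Lambda=\Omega(\sqrt{T\log\log T})$.

To bound $R$, let $\theta$ be the true value. A lottery is a number $x\in[0,1]$, and offers with $x=0$ are declined. For $l\ge0$, group together the steps with $2^{-l-1}<x\le2^{-l}$, and multiply their rewards by $2^{-l}/x$. The results lie in $[-4,4]$ and have mean $\nu_l=2^{-l}\theta$. The buyer estimates $\nu_l$ within each group and acts on the estimate, so her loss in a step is at most the estimation error.

In the first step of a group she estimates $0$. These steps cost at most $\sum_l\nu_l\le2$. After $r\ge1$ samples with average $\nu_l+Z$, she uses the smallest element of $2^{-l}\V$ within $h_r=8\sqrt{\ln(eT/r)/r}$ of the average. If there is none, she uses the average itself.

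If $|Z|>h_r$, the error is at most $2|Z|$. By Hoeffding's inequality this event has probability at most $2(r/eT)^2$. Since $\E Z^2\le16/r$, the Cauchy--Schwarz inequality bounds its contribution by $O(\sqrt r/T)$ per step, and by $O(\sqrt T)$ in total.

If $|Z|\le h_r$, the estimate either equals $\nu_l$ or lies in $[0,\nu_l/2]$. The latter requires $\nu_l\le4h_r$. We may assume $\theta>0$. Since $\ln(eT/r)\le2\sqrt{T/r}$, an error then requires $r=O(T^{1/3}\nu_l^{-4/3})$. So group $l$ contributes $O(\min\{\nu_lT,(T/\nu_l)^{1/3}\})$. This expression is $\sqrt T$ at $\nu_l=T^{-1/2}$ and decays geometrically in $l$ on both sides. The sum over the groups is $O(\sqrt T)$.
\end{proof}

\subsection{A computational lower bound}

We use the decisional learning with errors (LWE) assumption~\cite{Reg} in the following form. In dimension $\ell$, there are a polynomially bounded modulus $Q\ge8$ and an efficiently samplable integer noise $e$ with $|e|<Q/8$ that have the following property. For a uniform secret $\theta\in\{0,\dots,Q-1\}^\ell$, any polynomial number of independent pairs $(z,\langle z,\theta\rangle+e\bmod Q)$, with $z$ uniform in $\{0,\dots,Q-1\}^\ell$, are computationally indistinguishable from uniform pairs.

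\begin{theorem}\label{thm:hard}
Assume LWE. Let $n=2$ and $\V_1=\V_2=[0,1]^m$, with mechanisms given as tables. No algorithm running in time $\mathrm{poly}(m,k,T)$ guarantees $\PR\le\mathrm{poly}(m,k)\,T^{1-\gamma}$ for a constant $\gamma>0$, even if the agents play a pure Nash equilibrium in every step.
\end{theorem}
\begin{proof}
There are $m=\ell+\ell^2$ items, which agent 1 values at $\theta_j/Q$ and $1-\theta_j\theta_{j'}/Q^2$ for $j,j'\in[\ell]$. Let $\kappa=1/(6\ell^2Q^4)$. For any $z$ and any integer $\alpha\in[0,\ell Q^2]$, consider
\begin{equation}\label{eq:offer}
\kappa\bigl(1-2(\langle z,\theta\rangle-\alpha)^2\bigr),
\end{equation}
with the inner product taken over the integers. Expanding the square shows that this is the utility of the lottery with weights $4\kappa\alpha Qz_j$ and $2\kappa Q^2z_jz_{j'}$ at the cost $\kappa(2\alpha^2+2Q^2(\sum_jz_j)^2-1)$. The weights sum to at most one and the cost lies in $[-1,1]$. Neither depends on $\theta$.

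In each step, take a fresh pair $(z,y_0)$ and a uniform bit $\sigma$, and let $y=y_0+\sigma\lfloor Q/2\rfloor\bmod Q$. Put $\mathrm{dec}(\alpha)=0$ if $y-\alpha$ is within $Q/4$ of a multiple of $Q$, and $\mathrm{dec}(\alpha)=1$ otherwise. For an LWE pair, $\alpha^*=\langle z,\theta\rangle$ satisfies $\mathrm{dec}(\alpha^*)=\sigma$.

Agent 2 chooses a bit $\beta$ and always has utility zero. Agent 1 abstains or bids an integer $\alpha$. A bid is \emph{live} if $\mathrm{dec}(\alpha)\ne\beta$. A live bid receives the offer~\eqref{eq:offer}, and otherwise she receives and pays nothing. This mechanism has polynomial size and depends only on $(z,y)$. Abstaining with $\beta=\sigma$ is a Nash equilibrium, since every live bid then differs from $\alpha^*$ and has utility at most $-\kappa$. This is the profile shown to the predictor.

Draw a profile from the prediction. Guess that $\sigma=1-\beta$ if it has a live bid, and that $\sigma=\beta$ otherwise. The bid $\alpha^*$ is a best response to both values of $\beta$: it earns $\kappa$ if $\beta\ne\sigma$, and $0$ if $\beta=\sigma$. Whenever the guess is wrong, switching to $\alpha^*$ gains at least $\kappa$. So the expected number of wrong guesses is at most $\PR/\kappa$, which under the claimed guarantee is at most $T/4$ for some $T=\mathrm{poly}(\ell)$.

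This experiment can be run in polynomial time without knowing $\theta$. If the pairs are uniform, each bit $\sigma$ is independent of everything the predictor has seen, and the expected number of wrong guesses is $T/2$. Checking the guess in a random step therefore distinguishes the two cases with advantage at least $1/4$.
\end{proof}

\section{Conclusion}

The joint response of low-regret agents to new mechanisms can be predicted from their actions alone. For every class of valuations, with at least three agents and a fixed number of arms, the optimal excess regret is $\Theta(\Lambda)$ per agent. Compared with learning from noisy rewards, the worst-case loss is a factor of $\Theta(\sqrt{\log\log T})$.

Some questions remain. Our upper and lower bounds differ by $\sqrt{\log k}$ when the number of arms grows. Our predictions may be correlated even when the agents randomize independently, and we have not determined the cost of predicting product distributions. Finally, Theorem~\ref{thm:hard} uses contrived mechanisms and many items, and it would be useful to know which auction formats admit efficient prediction.

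\begin{thebibliography}{99}
\bibitem{ABMY} Alaei, S., Badanidiyuru, A., Mahdian, M., Yazdanbod, S.: Response prediction for low-regret agents. WINE (2019)
\bibitem{ABWB} Alanqary, A., Baba, Z., Wu, M., Bayen, A.M.: Learning to recommend in unknown games. arXiv:2602.16998 (2026)
\bibitem{Alon} Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E.: Adversarial laws of large numbers and optimal regret in online classification. STOC (2021)
\bibitem{AB} Ashkezari, S., Ben-David, S.: Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339 (2026)
\bibitem{BPS} B\"armann, A., Pokutta, S., Schneider, O.: Emulating the expert: inverse optimization through online learning. ICML (2017)
\bibitem{BPSS} Ben-David, S., P\'al, D., Shalev-Shwartz, S.: Agnostic online learning. COLT (2009)
\bibitem{BDR} Block, A., Dagan, Y., Rakhlin, A.: Majorizing measures, sequential complexities, and online learning. COLT (2021)
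\bibitem{Cai} Cai, Y., et al.: Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440 (2026)
\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)
\bibitem{Dew} Dewasurendra, P.: Multiscale reward hedging from correct demonstrations. arXiv:2608.06825 (2026)
\bibitem{FPP} Feik, A., Pinson, P., Paccagnan, D.: Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200 (2026)
\bibitem{FH} Foster, D.P., Hart, S.: Forecast hedging and calibration. Journal of Political Economy 129 (2021)
\bibitem{FS} Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. JCSS 55 (1997)
\bibitem{GGK} Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J.: Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS (2021)
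\bibitem{Gup} Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., Woodruff, D.P.: Optimal and efficient online inverse optimization. arXiv:2610.08735 (2026)
\bibitem{JPR} Jia, Z., Polyanskiy, Y., Rakhlin, A.: A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618 (2025)
\bibitem{KSh} Klivans, A.R., Sherstov, A.A.: Cryptographic hardness for learning intersections of halfspaces. JCSS 75 (2009)
\bibitem{KS} Kuleshov, V., Schrijvers, O.: Inverse game theory: learning utilities in succinct games. WINE (2015)
\bibitem{Lit} Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988)
\bibitem{NST} Nekipelov, D., Syrgkanis, V., Tardos, \'E.: Econometrics for learning agents. EC (2015)
\bibitem{RST} Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. JMLR 16 (2015)
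\bibitem{Reg} Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM 56 (2009)
\bibitem{Sak1} Sakaue, S.: Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978 (2026)
\bibitem{Sak2} Sakaue, S.: Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572 (2026)
\bibitem{TSFW} Tang, J., Swamy, G., Fang, F., Wu, Z.S.: Multi-agent imitation learning: value is easy, regret is hard. NeurIPS (2024)
\bibitem{VTS} Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. AISTATS (2005)
\bibitem{WZB} Waugh, K., Ziebart, B.D., Bagnell, J.A.: Computational rationalization: the inverse equilibrium problem. ICML (2011); extended version arXiv:1308.3506
\end{thebibliography}

\end{document}
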